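# TOPOLOGY-INDEPENDENT OPTIMA IN SQUARE-ROOT DIMENSION: MUTUALLY UNBIASED BASES MINIMIZE THE GRAPH CONTRASTIVE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The InfoNCE objective of graph contrastive learning is minimized by an aligned regular simplex when the embedding dimension $d$ is at least $N-1$, where $N$ is the number of nodes. We determine the exact optimum in a regime where $d$ is only about $\sqrt N$. For all large $d$, $N=d(d+2)$ and every temperature $\tau\ge1$, we prove a closed-form lower bound with a stability term. Equality holds precisely when the two views coincide and form a complete system of real mutually unbiased bases. Kerdock codes supply such systems whenever $d$ is a power of $4$. These configurations are not covered by the Cohn–Kumar theorem, and the proof rests on a new moment inequality that forces exact antipodality. We also give a lower bound for all $N,d,\tau$. It strictly improves the simplex-based bound whenever $d<N-1$, and every sharp spherical configuration attains it.

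## 1 INTRODUCTION

Graph contrastive learning (GCL) trains an encoder to match two views of each node and to separate distinct nodes (Zhu et al., 2020). Anonymous (2026) observe that prolonged training erases structural information, and explain this through the optimum of the objective. Their Theorem 1 states that

$$\mathcal L_{\rm con}\ge \ell_{\rm simp}+e^{-2/\tau}\min\Big\{\frac1\tau,\frac1{2\tau^2}\Big\}\Big[\frac1d-\frac1{N-1}\Big]_+,\tag{1}$$

where $\ell_{\rm simp}=\log[1+2(N-1)e^{-N/((N-1)\tau)}]$. For $d\ge N-1$, the only equality case is the aligned regular simplex, in which adjacent nodes are no more similar than any others.

Encoders usually have $d\ll N$. In that range (1) identifies no minimizer, and the excess loss over $\ell_{\rm simp}$ cannot tend to zero. Classical energy minimization does not fill the gap. The loss averages the *logarithms* of the point potentials, so Jensen's inequality compares it with the energy in the wrong direction. Moreover, the families of Cohn & Kumar (2007) in growing dimension have only $O(d^{4/3})$ points. Appendix A discusses earlier work.

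We therefore ask: *can the optimum be identified when $N$ is quadratic in $d$, and does it still suppress similarity between neighbors?* Our contributions are the following.

- We find the minimum and all minimizers for $N=d(d+2)$, $d$ a large power of $4$, and $\tau\ge1$. As the loss approaches this minimum, the mean similarity along the edges of any graph becomes at most $d^{-1/2}$ in the limit.
- We prove the temperature-free moment inequality behind this result. It assumes no symmetry of the configuration.
- We extend the linear programming bound to the contrastive loss at every temperature, which strictly improves (1) for all $d<N-1$.

## 2 PRELIMINARIES

**Notations.** The two views of node $i\in[N]$ are unit vectors $z_i^1,z_i^2\in\mathbb R^d$, treated as free variables as in (1). We write $\beta=1/\tau$ and $s=d^{-1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

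**Graph contrastive learning.** The GRACE objective is

$$\mathcal L_{\rm con}=\frac1{2N}\sum_{i=1}^N\sum_{a=1}^2\log\Bigg(1+\frac{\sum_{j\ne i}\sum_{b=1}^2e^{\beta\langle z_i^a,z_j^b\rangle}}{e^{\beta\langle z_i^1,z_i^2\rangle}}\Bigg).$$

For unit vectors $X=(x_1,\dots,x_N)$, put $t_{ij}=\langle x_i,x_j\rangle$. When both views equal $X$, the loss is

$$\mathcal L(X)=\frac1N\sum_i\ell(E_i),\qquad E_i=\sum_{j\ne i}e^{\beta t_{ij}},\qquad \ell(E)=\log(1+2e^{-\beta}E).$$

**Mutually unbiased bases.** Two orthonormal bases of $\mathbb R^d$ are *unbiased* if every inner product between them is $\pm s$. A *complete unbiased system* consists of $d/2+1$ pairwise unbiased bases together with the negatives of their vectors, so it has $d(d+2)$ points. Such systems exist for every $d=4^m$ and are built from Kerdock codes (Cameron & Seidel, 1973; Calderbank et al., 1997).

## 3 THEORETICAL ANALYSIS

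We first state the exact optimum, then the inequality that yields it, and finally the bound for general parameters. Appendix B contains the proofs.

### 3.1 Optimal Geometry of GCL in Square-Root Dimension

**Theorem 1 (Unbiased-Bases Optimum).** *There are absolute constants $d_0,c>0$ such that, for $d\ge d_0$, $N=d(d+2)$ and $\tau\ge1$,*

$$\mathcal L_{\rm con}\ge \mathcal L_*+\frac{c}{\tau^6N^2}\sum_{i\ne j}\operatorname{dist}\big(\langle z_i^1,z_j^1\rangle,\{-1,-s,0,s\}\big)^6,$$

*where*

$$\mathcal L_*=\log\Big[1+2e^{-1/\tau}\Big(e^{-1/\tau}+2d-2+d^2\cosh\frac1{\tau\sqrt d}\Big)\Big].$$

*Moreover, $\mathcal L_{\rm con}=\mathcal L_*$ iff $z_i^1=z_i^2$ for all $i$ and these vectors form a complete unbiased system. In particular, $\mathcal L_*$ is the minimum for every $d=4^m\ge d_0$.*

As in the simplex, every node at this optimum sees the same list of similarities, whatever its position in the graph. It has one antipode, $2d-2$ orthogonal nodes, and $d^2/2$ nodes at each of $\pm s$. Hölder's inequality turns the stability term into a statement about graph structure.

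**Corollary 1 (Convergence Suppresses Edge Similarity).** *In the setting of Theorem 1, every graph on $[N]$ with edge set $\mathcal E\neq\emptyset$ satisfies*

$$\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\langle z_i^1,z_j^1\rangle\le\frac1{\sqrt d}+C\tau\Big(\frac{N^2(\mathcal L_{\rm con}-\mathcal L_*)}{|\mathcal E|}\Big)^{1/6}.$$

For $d=4^m$ the last term vanishes at the optimum, although $d<\sqrt N$.

### 3.2 A Moment Inequality Forces Antipodality

Let $N=d(d+2)$, $Q(t)=t^2-s^2$, $Q_{ij}=Q(t_{ij})$ and $n_0=1-s^2$. Define

$$M_4=\sum_{i,j}Q_{ij}^2-2Nn_0,\qquad M_5=\sum_{i,j}t_{ij}Q_{ij}^2.$$

Both are nonnegative (Appendix B.1). Choose an inclusion-maximal family of disjoint *pairs* $p=\{i,i'\}$ with $t_{ii'}\le-0.92$, and call the remaining indices *single*. Put

$$\delta_p=\tfrac12\|x_i+x_{i'}\|\le0.2,\qquad W=\#\{\text{singles}\}+\sum_p\delta_p^2,\qquad S=\sum_p\sum_{i\in p,\,j\notin p}t_{ij}^2Q_{ij}^2.$$

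**Theorem 2 (Antipodal Moment Inequality).** *For all sufficiently large $d$, any $N=d(d+2)$ unit vectors in $\mathbb R^d$ satisfy*

$$\sum_{i\ne j}t_{ij}^2Q_{ij}^2+3M_5+29M_4\ge Nn_0^2+c\,(W+S).$$

In a centrally symmetric configuration, the antipodes alone contribute $Nn_0^2$ to the first sum. Theorem 2 says that anything saved by breaking this symmetry is more than repaid through $M_4$ and $M_5$.

### 3.3 A Lower Bound for Every Dimension and Temperature

Let $K(t)=e^{(t-1)/\tau}$. Call $(h,h_0)$ *admissible* if $h\le K$ on $[-1,1]$ and $h(\langle x,y\rangle)-h_0$ is a positive semidefinite kernel on the sphere. A configuration is *sharp* if it has $k$ inner products between distinct points and is a spherical $(2k-1)$-design.

**Theorem 3 (Linear Programming Bound for GCL).** *For $N\ge2$, $d\ge1$, $\tau>0$ and every admissible $(h,h_0)$,*

$$\mathcal L_{\rm con}\ge\log\big(1+2[Nh_0-h(1)]_+\big).$$

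*(a) If $d<N-1$, a quadratic $h$ gives a bound strictly larger than (1).*

*(b) Every aligned sharp configuration is a global minimizer at every temperature.*

Part (b) covers cross-polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices. It does not cover Theorem 1, whose minimizers have four inner products but are not $7$-designs.

## 4 CONCLUSION

The exact description of the contrastive optimum extends from $d\ge N-1$ to an infinite family with $d<\sqrt N$, where mutually unbiased bases replace the simplex. We have not computed $d_0$, and our proof of Theorem 1 does not cover $\tau<1$. When no complete unbiased system exists, Theorem 1 gives only a strict lower bound. The exact optimum for general $(N,d)$ remains undetermined.

# APPENDIX

## A RELATED WORK

### A.1 Optima of Contrastive Objectives

Simplex optimality for $N\le d+1$ is proved by Lu & Steinerberger (2022) for cross-entropy and by Koromilas et al. (2024) for a family that includes the present loss. The latter also treat $N=2d$ for kernel losses, which have no logarithm. Wang & Isola (2020) study infinitely many negatives. For $d+2\le N\le2d$, Alcala et al. (2026) classify the zero-temperature optimizers of cross-entropy and compare them at positive temperature.

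### A.2 Energy Minimization and Kerdock Codes

The linear programming bound for energy is due to Yudin (1993), and Cohn & Kumar (2007) showed that sharp configurations attain it. Theorem 3 carries this through the logarithm, using reciprocal row sums as weights in the manner of the Caro–Wei bound.

Complete unbiased systems are extremal as sets of *lines* (Calderbank et al., 1997), a setting in which antipodality is assumed. The closest work we know without that assumption is Cohn et al. (2024). Using computer-assisted three-point bounds, they prove that these systems are optimal spherical codes for $d=16,64,256,1024$ and universally optimal for $d=16$. Our argument treats all large $d=4^m$ for a restricted range of potentials. Inequality (4) below shows that these systems are also the only minimizers of the Gaussian energy when $0<\beta\le1$.

We use the embedding of lines into traceless matrices from Conway et al. (1996). The idea of supplementing linear programming with geometry near the antipode appears in Pfender (2007).

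## B THEORETICAL ANALYSIS

### B.1 Auxiliary Lemmas

**Lemma 1.** *Let $X^\sigma=(z_i^{\sigma_i})_i$, with $\sigma$ uniform on $\{1,2\}^N$. Then $\mathcal L_{\rm con}\ge\mathbb E\,\mathcal L(X^\sigma)$, strictly unless the views coincide.*

*Proof.* For the anchor $z_i^a$, the numerator in the loss equals $2\,\mathbb E[E_i(X^\sigma)\mid\sigma_i=a]$. The denominator is at most $e^\beta$, with equality only if $z_i^1=z_i^2$. Apply concavity of $\ell$ and average over $i$ and $a$. □

Through Appendix B.3, let $N=d(d+2)$. The matrices $Y_i=x_ix_i^\top-I/d$ satisfy $\langle Y_i,Y_j\rangle=Q_{ij}$. Hence $(Q_{ij})$ is positive semidefinite, and $M_5\ge0$ by the Schur product theorem.

The operator $\Phi=\sum_iY_i\otimes Y_i$ acts on the traceless symmetric matrices. Its trace $Nn_0=(d-1)(d+2)$ is twice the dimension of that space. Therefore

$$M_4=\|\Phi-2I\|_F^2.$$

**Lemma 2.** *Let $f$ range over an orthonormal family in $\mathbb R^N$. Put $V_f=\sum_if_iY_i$, $n_f=\|V_f\|^2$ and $F_f=\sum_j\langle V_f,Y_j\rangle^2$, and assume $n_f>0$. Then*

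$$M_4\ge\sum_f\frac{(F_f-2n_f)^2}{F_f}.$$

*Consequently, for any numbers $\kappa_f\in[0,3]$,*

$$28M_4\ge\sum_f\Big[\kappa_f(F_f-2n_f)-\frac{\kappa_f^2n_f}{50}\Big].\tag{2}$$

*Proof.* The function $\psi(\lambda)=(\lambda-2)^2/\lambda$ is nonnegative and convex on $(0,\infty)$. Bessel's inequality gives $\sum_fV_f\otimes V_f\preceq\Phi$. Working on the range of $\Phi$ and applying Jensen's inequality,

$$M_4\ge\operatorname{tr}(\psi(\Phi)\Phi)\ge\sum_f\langle V_f,\psi(\Phi)V_f\rangle\ge\sum_fn_f\,\psi(F_f/n_f).$$

This is the first claim. For $k\in[0,1]$, the inequality $(1-k)F+4n^2/F\ge4n\sqrt{1-k}$ gives

$$\frac{(F-2n)^2}{F}\ge k(F-2n)-\frac{2nk^2}{(1+\sqrt{1-k})^2}.$$

Take $k=\kappa_f/28$, for which $(1+\sqrt{1-k})^2\ge3.7$. □

For the coordinate vectors, write $F_i=\sum_jQ_{ij}^2$ and $\varphi_i=(F_i-2n_0)^2/F_i$. Then

$$\sum_i\varphi_i\le M_4,\qquad F_i\le4+\varphi_i,\qquad F_i-2n_0\le2\sqrt{\varphi_i}+\varphi_i.\tag{3}$$

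### B.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix B.3. Throughout, $0<\beta\le1$ and $d$ is large. We first treat an aligned configuration $X$.

**Step 1: interpolation.** Hermite interpolation at $-s,-s,0,0,s,s$ gives

$$e^{\beta t}=\alpha_0+\alpha_1t+\alpha_2Q+\alpha_3t^3+\alpha_4Q^2+\alpha_5tQ^2+t^2Q^2R(t).$$

The first four terms arise by linearizing $\cosh\beta t$ and $t^{-1}\sinh\beta t$, as functions of $t^2$, at $s^2$. Thus $\alpha_k=(1+O(s^2))\beta^k/k!$ for $k=1,2,3$.

The quantities $\alpha_4$, $\alpha_5$, $R(t)$ and $R'(t)$ are divided differences of $e^{\beta t}$ of orders $4,5,6,7$. By the mean value theorem, $e^{-s}\le k!\,\alpha_k/\beta^k\le e^s$ for $k=4,5$. Likewise $0<R,R'\le C\beta^6$ on $[-1,1]$, and $\gamma=R(-1)$ satisfies $e^{-1}\le720\gamma/\beta^6\le e^s$. In particular,

$$\alpha_4-29\gamma\ge c\beta^4,\qquad\alpha_5-3\gamma\ge c\beta^5.$$

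**Step 2: the energy.** Let $m_{1,i},m_{2,i},m_{3,i},m_{5,i}$ be the $i$th row sums of the positive semidefinite matrices $(t_{ij})$, $(Q_{ij})$, $(t_{ij}^3)$, $(t_{ij}Q_{ij}^2)$, diagonals included. Put $m_{4,i}=F_i-2n_0$ and $M_k=\sum_im_{k,i}\ge0$. This agrees with the earlier $M_4$ and $M_5$.

Consider the formal row with values $1,-1,0,s,-s$ and multiplicities $1,1,2d-2,d^2/2,d^2/2$. Its total multiplicity is $N$, and all five quantities $m_k$ vanish for it. Its potential is $E_*=e^{-\beta}+2d-2+d^2\cosh\beta s$, and $\ell(E_*)=\mathcal L_*$. Subtracting this row from row $i$ gives

$$E_i-E_*=\sum_{k=1}^5\alpha_km_{k,i}+\rho_i,\qquad\rho_i=\sum_{j\ne i}t_{ij}^2Q_{ij}^2R(t_{ij})-\gamma n_0^2.$$

Since $R\ge\gamma$, Theorem 2 yields $\sum_i\rho_i\ge\gamma\,(c(W+S)-3M_5-29M_4)$. By Step 1,

$$\sum_i(E_i-E_*)\ge c\,\Xi,\qquad\Xi:=\sum_{k=1}^5\beta^kM_k+\beta^6(W+S).\tag{4}$$

**Step 3: the logarithm.** Let $\Lambda=(\sum_{i,j}t_{ij}^2)^{1/2}$. The Gram matrix has trace $N$ and rank at most $d$, so $\Lambda\ge Ns$. Each of the four matrices in Step 2 therefore has Frobenius norm at most $2\Lambda$. Positive semidefiniteness gives $\sum_im_{k,i}^2\le2\Lambda M_k$ for $k\ne4$. The same holds for $k=4$, because $m_{4,i}^2=\varphi_iF_i$ and $F_i\le\|\Phi\|\le2\Lambda$.

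Every $i$ satisfies $|\rho_i|\le C\beta^6F_i$. An index $i$ in a pair $p$ also satisfies

$$|\rho_i|\le C\beta^6\Big(\delta_p^2+\sum_{j\notin p}t_{ij}^2Q_{ij}^2\Big).$$

Using (3) for the singles, we get $\sum_i|\rho_i|\le C\beta^6(W+S+M_4)$. Altogether,

$$\sum_i(E_i-E_*)^2\le C\Lambda\,\Xi.$$

All $E_i$ and $E_*$ lie in $[(N-1)/e,\,eN]$, where $\ell'\ge c/N$ and $\ell''\ge-C/N^2$. Taylor's formula and (4) now give an absolute $\varepsilon>0$ such that

$$\mathcal L(X)-\mathcal L_*\ge c\,\Xi/N^2\qquad\text{whenever }\Lambda\le\varepsilon N.\tag{5}$$

**Step 4: the case $\Lambda>\varepsilon N$.** Put $\bar t_i=(m_{1,i}-1)/(N-1)$ and $U_i=\sum_{j\ne i}(t_{ij}-\bar t_i)^2$. Strong convexity gives $E_i\ge(N-1)e^{\beta\bar t_i}+c\beta^2U_i$. The function $y\mapsto\ell((N-1)e^{\beta y})$ is convex, with slope at least $c\beta$ at $y=-1/(N-1)$. Hence

$$\mathcal L(X)\ge\ell_{\rm simp}+c\beta^2\Big(M_1+\sum_iU_i\Big)\Big/N^2.$$

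Since $m_{1,i}^2\le M_1$, we have $\Lambda^2\le\sum_iU_i+C(N+M_1)$.

On the other hand, $1+y\le e^y\le1+y+y^2$ on $[-1,1]$. Thus the simplex potential $(N-1)e^{-\beta/(N-1)}$ is at least $N-1-\beta$, while $E_*\le N-1-\beta+\beta^2N/d$. It follows that $\mathcal L_*\le\ell_{\rm simp}+C\beta^2/d$. For large $d$ we conclude that

$$\mathcal L(X)-\mathcal L_*\ge c\beta^2\qquad\text{whenever }\Lambda>\varepsilon N.\tag{6}$$

**Step 5: stability.** Let $D(X)=\sum_{i\ne j}\operatorname{dist}(t_{ij},\{-1,-s,0,s\})^6\le N^2$. Each summand is at most $t_{ij}^2Q_{ij}^2$, and within a pair it is at most $2\delta_p^2$. By (3), $D(X)\le C(W+S+M_4)$. Therefore (5) and (6) give

$$\mathcal L(X)\ge\mathcal L_*+c\beta^6D(X)/N^2\qquad\text{for every }X.$$

Lemma 1 now gives the stated inequality, because $\sigma_i=\sigma_j=1$ has probability $1/4$.

**Step 6: equality.** Suppose $\mathcal L_{\rm con}=\mathcal L_*$. Lemma 1 forces the views to coincide, and (5) and (6) force $W=S=M_4=0$. So the points form exact antipodal pairs, all other inner products lie in $\{0,\pm s\}$, and $\Phi=2I$.

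Keep one vector from each pair. The identity $F_i=2n_0$ shows that each kept vector is orthogonal to exactly $d-1$ others. The identity $\Phi Y_i=2Y_i$ becomes $Y_i+\sum_{j:\,t_{ij}=0}Y_j=0$, with the sum over kept vectors. Thus these $d$ unit vectors satisfy $\sum xx^\top=I$ and form an orthonormal basis. The kept vectors therefore split into $d/2+1$ pairwise unbiased bases.

Conversely, a complete unbiased system has $E_i=E_*$ for every $i$. □

### B.3 Proof of Theorem 2

Put $g(t)=t(3+t)Q(t)^2$, so that $g(-1)=-2n_0^2$. Then

$$\mathcal J:=\sum_{i\ne j}t_{ij}^2Q_{ij}^2+3M_5-Nn_0^2=\sum_i\Big(2n_0^2+\sum_{j\ne i}g(t_{ij})\Big).\tag{7}$$

A *cell* is a pair or a single. A *block* is a set of entries $p\times q$, where $p$ is a pair and $q$ is another cell. Fix $\eta\in(0,1)$, to be chosen below, and assume $s^2\le\eta^2/2$. Call a block *large* if it has an entry with $|t_{ij}|>\eta$, and *small* otherwise. Each large block contributes at least $\eta^6/4$ to $S$, so there are at most $4\eta^{-6}S$ of them. The constants $c,C$ do not depend on $\eta$.

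We apply (2) to the normalized indicator vectors of the cells, adding each term of (2) to the corresponding rows of (7).

**Step 1: a single row.** Let $i$ be single. We have $g(t)\ge-1.92\,Q(t)^2$ for $t\ge-0.92$. By maximality, this covers the entries between $i$ and other singles.

Let $a,b$ be the inner products of $x_i$ with the two members of a pair, so $|a+b|\le0.4$. If $a<-0.92$, then $b>0.52$, and for large $d$,

$$g(a)+1.92\,Q(a)^2\ge-0.08,\qquad g(b)+1.92\,Q(b)^2\ge0.12.$$

In all cases, therefore, $\sum_{j\ne i}g(t_{ij})\ge-1.92(F_i-n_0^2)$. Choose $\kappa=1.92$. Since $2n_0-n_0^2\le1$, the row and its term in (2) total at least

$$2n_0^2-1.92-1.92^2/50\ge0.006-4s^2\ge c.$$

**Step 2: the two rows of a pair.** Let $p=\{i,i'\}$, $t_{ii'}=-\theta$ and $\delta=\delta_p$, so $\theta=1-2\delta^2\in[0.92,1]$. We have $g'(t)=15t^4+6t^5+O(s^2)$, and $t(15-6t)\ge8.7$ on $[0.92,1]$. Hence the constant terms and the two internal entries contribute

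$$2\big(g(-\theta)-g(-1)\big)\ge2\int_\theta^1t^4(15-6t)\,dt-Cs^2\delta^2\ge4.35(1-\theta^4)-Cs^2\delta^2.\tag{8}$$

Note also that $1-\theta^4\ge7\delta^2$.

In the other entries, split $g=t^2Q^2+3tQ^2$. Over all pairs, the first summands add up to $S$. Let $J$ be the sum of $tQ^2$ over all small blocks, which we bound in Step 3. It remains to treat $3tQ^2$ on large blocks.

If $p$ has no large block, take $\kappa=0$. Then (8) is at least $c\delta^2$.

Otherwise take $\kappa=15\delta\le3$. For $j\notin p$, put $a=t_{ij}$ and $b=t_{i'j}$, so $|a+b|\le2\delta$. Writing $a=v+u$ and $b=v-u$ shows that

$$|a^5+b^5|=2|v|(5u^4+10u^2v^2+v^4)\le\tfrac52\,\delta\,(a^2+b^2)^2.$$

Consequently,

$$3aQ(a)^2+3bQ(b)^2\ge-\tfrac\kappa2\big(Q(a)+Q(b)\big)^2-Cs^2.\tag{9}$$

For the normalized indicator $f$ of $p$, we have $n_f=1+\theta^2-2s^2\le2$ and $F_f=n_f^2+y$, where $y=\frac12\sum_{j\notin p}(Q_{ij}+Q_{i'j})^2$. Its term in (2) is therefore at least

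$$\kappa y-3(1-\theta^4)-9\delta^2-Cs^2.$$

Add this to (8), and to (9) summed over the columns of large blocks. The term $\kappa y$ pays for the main terms of (9). Up to an error $Cs^2$ per large block, what remains is at least

$$1.35(1-\theta^4)-9\delta^2-Cs^2\delta^2\ge(0.45-Cs^2)\delta^2.$$

Summing Steps 1 and 2 over all cells gives

$$\mathcal J+28M_4\ge cW+(1-Cs^2\eta^{-6})S-3|J|.\tag{10}$$

**Step 3: cancellation in small blocks.** We show that

$$|J|\le C\eta^{1/4}(W+M_4).\tag{11}$$

By (3), small blocks whose second cell is single contribute at most $\eta\sum_{i\text{ single}}F_i\le\eta(4W+M_4)$.

Write the points of each pair $p$ as $w_p\pm u_p$, where $\|w_p\|=\delta_p$ and $\|u_p\|\le1$. For two pairs $p\ne q$ and signs $\sigma,\sigma'$, the four inner products are

$$t=e+\sigma b+\sigma'b'+\sigma\sigma'a,$$

where $e=\langle w_p,w_q\rangle$, $b=\langle u_p,w_q\rangle$, $b'=\langle w_p,u_q\rangle$ and $a=\langle u_p,u_q\rangle$. Squaring gives $Q(t)=A+\sigma B+\sigma'B'+\sigma\sigma'H$, with

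$$A=a^2+b^2+b'^2+e^2-s^2,\quad B=2(eb+ab'),\quad B'=2(eb'+ab),\quad H=2(ea+bb').$$

Average over the signs and use $aH=bB+2e(a^2-b^2)$. This yields

$$\operatorname{avg}\,tQ^2=\operatorname{avg}\,t(Q-A)^2+2A(2bB+b'B')+eA\big(A+4a^2-4b^2\big).\tag{12}$$

We need two estimates to sum this identity.

*The sign-dependent coefficients.* Let $Z=\sum_{p\ne q}(B^2+B'^2+H^2)$, summed over ordered choices of two pairs. Put $V_p=(Y_i-Y_{i'})/2$, where $x_i=w_p+u_p$. Then $\|V_p\|^2\le2\delta_p^2$. The inner products of $V_p$ with the two $Y_j$, $j\in q$, are $B\pm H$. Also $B'_{pq}=B_{qp}$.

Set $\Gamma=\sum_pV_p\otimes V_p$ and $Z'=\langle\Phi,\Gamma\rangle$. The preceding identities give $Z\le Z'$. Since $2\Gamma\preceq\Phi$, we have $\|\Gamma\|_F^2\le Z'/2$. Hence

$$Z'=2\operatorname{tr}\Gamma+\langle\Phi-2I,\Gamma\rangle\le4W+\sqrt{M_4Z'/2},$$

and so

$$Z\le8W+M_4.\tag{13}$$

*The coefficient $A$.* Put $r_p=\sum_{i\in p,\,j\notin p}Q_{ij}^2$, $\varphi_p=\sum_{i\in p}\varphi_i$ and $\zeta_p=\min\{\eta,\delta_p^2\}$. Since $A=\operatorname{avg}Q$, we have $\sum_{q\neq p}A_{pq}^2\le r_p$. From (3) and $2n_0-n_0^2-Q(\theta)^2\le8\delta_p^2+2s^2$,

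$$r_p\le C\big(\delta_p^2+s^2+\sqrt{\varphi_p}+\varphi_p\big).$$

Using $s^2\le\eta$ and $\zeta_p\le\sqrt\eta\,\delta_p$, we obtain

$$T:=\sum_p\zeta_pr_p\le C\sqrt\eta\,(W+M_4).\tag{14}$$

In a small block, $|e|,|b|,|b'|\le\eta$, because each is a signed average of the four entries. Together with the Cauchy–Schwarz inequality, this shows that $|e|$, $b^2$ and $b'^2$ are all at most $\zeta_p+\zeta_q$. Also $|a^2-b^2|\le|A|+s^2$. Summed in absolute value over small blocks, the three terms of (12) are therefore at most

$$\eta Z,\qquad C\sqrt{TZ},\qquad CT+Cs^2\sum_p\zeta_p\sqrt{Nr_p},$$

respectively. Since $s^2\sqrt N\le2$, the last quantity is at most $C(T+\sqrt{WT})$. Now (13) and (14) prove (11).

**Step 4: choice of constants.** Insert (11) into (10). Choose $\eta$ so small that $3|J|$ is at most $M_4$ plus half of the term $cW$ in (10). Then take $d$ so large that $Cs^2\eta^{-6}\le1/2$. This gives $\mathcal J+29M_4\ge c(W+S)$. □

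### B.4 Proof of Theorem 3

By Lemma 1 it suffices to bound $\mathcal L(X)$. Put $a=h(1)$, so $h_0\le a\le1$. We may assume $Nh_0>a$, which forces $h_0>0$.

Let $r_i=\sum_{j\ne i}K(t_{ij})$ and $v_i=1/(a+r_i)\in(0,1/a]$. Admissibility and $2v_iv_j\le v_i^2+v_j^2$ give

$$h_0\Big(\sum_iv_i\Big)^2\le\sum_{i,j}v_iv_jh(t_{ij})\le\sum_iv_i^2(a+r_i)=\sum_iv_i.$$

Thus the mean of the $v_i$ is at most $1/(Nh_0)$.

Now $\mathcal L(X)$ is the mean of $\omega(v_i)$, where $\omega(v)=\log(1-2a+2/v)$ is decreasing. On $(0,1/a]$ we have $(2a-1)v\le1$, so

$$\omega''(v)=\frac1{v^2}-\frac{(2a-1)^2}{(2-(2a-1)v)^2}\ge0.$$

Jensen's inequality gives $\mathcal L(X)\ge\omega(1/(Nh_0))$, which is the stated bound.

**(a)** Put $t_0=-1/(N-1)$, $\mu=\beta^2e^{-2\beta}/2$ and $\Delta=1/d-1/(N-1)\in(0,1)$. By Taylor's formula,

$$h(t)=K(t_0)+K'(t_0)(t-t_0)+\mu(t-t_0)^2\le K(t)\quad\text{on }[-1,1].$$

This $h$ is a constant $h_0$ plus a positive combination of the positive semidefinite kernels $t$ and $t^2-1/d$. Direct calculation gives $Nh_0-h(1)=(N-1)K(t_0)+\mu N\Delta$. The bound therefore equals

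$$\ell_{\rm simp}+\log\big(1+2N\mu\Delta\,e^{-\ell_{\rm simp}}\big).$$

Since $1-e^{-\beta}\ge\beta e^{-\beta}\ge2\mu$,

$$\frac{e^{\ell_{\rm simp}}}{2N}\le\frac{1+e^{-\beta}}2\le e^{-\mu}.$$

So the bound is at least $\ell_{\rm simp}+\log(1+\mu\Delta e^\mu)>\ell_{\rm simp}+\mu\Delta$. The last quantity is at least the right side of (1).

**(b)** We use the following result from the proof of Theorem 1.2 of Cohn & Kumar (2007). For a sharp configuration $X$ and an absolutely monotonic $K$, there is a polynomial $h\le K$ with nonnegative Gegenbauer coefficients, and zeroth coefficient $h_0$, such that $\sum_{i\ne j}K(t_{ij})=N^2h_0-Nh(1)$.

This pair $(h,h_0)$ is admissible. Concavity of the logarithm gives $\mathcal L(X)\le\log(1+2(Nh_0-h(1)))$, so $X$ attains the lower bound. □
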